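# When do neuron costs add? Limits of the parameter scaling law in the multitask sparse parity problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In the solvable model of emergence of Nam et al., each skill occupies its own neurons. The costs of skills therefore add, and the loss falls as $N^{-\alpha}$ with the number of neurons $N$. We ask how far ReLU networks can improve on this law. For 2-layer networks with polynomially bounded weights, we prove that $K$ parities of order $m$ cost $K\sqrt m$ neurons. This holds up to a polylogarithmic factor if their supports are disjoint, and up to a factor $N^{o(1)}$ if any two supports differ in at least $m=\omega(\log N)$ bits. The logarithmic threshold is sharp: at separation $c\log N$, such a network can compute $N^{1.65}$ parities exactly. For fixed order $m$, with depth and weights unrestricted, the best loss is $\Theta(N^{-2\alpha})$ for disjoint supports and $\Theta(N^{-2m\alpha})$ for the most favorable supports. The lower bounds do not depend on the training algorithm. The upper bounds are constructions, which we do not claim gradient descent finds.

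## 1 Introduction

Larger neural networks acquire more abilities, and their loss often decreases as a power of their size [1]. One explanation connects these two observations [2, 3]. Prediction requires many skills, the skills occur with power-law frequencies, and each takes up a fixed share of the network. The last step is an assumption about capacity. Can one neuron serve many skills? If so, can the savings change the exponent?

The multitask sparse parity problem of Michaud et al. [3] makes these questions precise. Nam et al. [4] solve a multilinear model for this problem and obtain the law $\mathcal L\propto N^{-\alpha}$, where $\alpha+1$ is the exponent of the skill frequencies. Their extended model gives each skill $N_c$ private basis functions. After fitting $N_c$ on one skill, they predict the widths at which a 2-layer multilayer perceptron (MLP) learns the later skills.

An MLP, however, has no private basis functions. The control bits change the bias of every neuron, so a neuron computes a different function for each skill. Orthogonality of the skills therefore gives no dimension bound on how many fit. In this paper, we give conditions under which additivity is nevertheless a theorem, and show by how much it can fail without them. Our contributions are as follows.

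1. *Additive costs.* For 2-layer MLPs with polynomially bounded weights, the cost of one skill predicts the cost of many, up to lower-order factors, when the supports are disjoint or well separated (Section 3).

2. *Shared neurons.* At logarithmic separation, a 2-layer MLP can compute $N^{1.65}$ skills. At fixed order $m$, computing all parities on sufficiently many bits costs only $O(m^{3/2}2^{-m})$ neurons per skill (Section 4).

3. *Scaling laws.* For skills of fixed order, deeper MLPs pay for the bits that the skills use. We prove matching bounds, for arbitrary weights, with between $2$ and $N^{1-\epsilon}$ hidden layers and with unrestricted depth. The largest possible exponent is $2m\alpha$ (Section 5).

## 2 Setup

This section defines the problem and the networks. Appendix A contains a **glossary**.

**Multitask sparse parity problem.** An input consists of a skill index $k\le n_s$, written in one-hot control bits, and uniformly random skill bits $x\in\{0,1\}^{n_b}$. Skill $k$ has a nonempty finite *support* $J_k$, whose size is its *order*. The supports are distinct. Setting the target scale to 1, the targets and frequencies are

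$$\chi_k(x)=(-1)^{\sum_{i\in J_k}x_i},\qquad \mathcal P_s(k)\propto k^{-(\alpha+1)},\qquad \alpha>0 .$$

We allow $n_s$ and $n_b$ to be infinite, in which case each network reads finitely many skill bits.

**Separation.** A family of sets is *$m$-separated* if each set has at least $m$ elements and any two have a symmetric difference of size at least $m$. Disjoint supports of order $m$ are $m$-separated. So are $n_s$ uniformly random $m$-subsets of $n_b\ge4m$ bits, except with probability at most $n_s^2e^{-m/8}$, by Hoeffding's inequality.

**Networks.** An MLP has $H$ hidden layers with activation $\sigma(z)=\max(z,0)$, a total of $N\ge2$ hidden neurons, and an affine output. Write $f_k(x)$ for its output on skill $k$. A 2-layer MLP has $H=1$, so

$$f_k(x)=a_0+\sum_{j=1}^N a_j\,\sigma(w_j\cdot x+b_{jk}).\tag{1}$$

The control bits make the biases $b_{jk}$ arbitrary. The *size* of neuron $j$ is $|a_j|\,\|w_j\|_2$. We never restrict the biases.

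**Loss and skill strength.** Following [4], let

$$\mathcal L_k=\tfrac12\mathbf E\,(f_k-\chi_k)^2,\qquad \mathcal L=\sum_k\mathcal P_s(k)\mathcal L_k,\qquad \mathcal R_k=\mathbf E\,[f_k\chi_k].$$

We call skill $k$ *learned* if $\mathcal L_k\le1/16$. If at most $K$ skills are learned and $n_s\ge2(K+1)$, then

$$\mathcal L\ge\frac1{16}\sum_{k>K}\mathcal P_s(k)=\Omega\big((K+1)^{-\alpha}\big).\tag{2}$$

The letters $c,C$ denote positive absolute constants. Constants in bounds on $\mathcal L$ may depend on $\alpha$.

## 3 Additive costs

One parity of order $m$ can be learned with $O(\sqrt m)$ neurons, because the sum of its bits usually lies in a window of that length. Additivity therefore predicts a cost of $K\sqrt m$ for $K$ skills.

**Theorem 1 (Additivity).** *Suppose that a 2-layer MLP with $N$ neurons, each of size at most $B\ge1$, learns $K$ skills. Let $\Lambda=\ln(8N^2B^2)$.*

*(a) If their supports are disjoint and have order at least $m$, then*

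$$N\ge \frac{cK\sqrt m}{\Lambda^{5/2}} .$$

*(b) If their supports are $m$-separated, then for every integer $s\ge1$ with $m\ge4\cdot16^s\Lambda$,*

$$N\ge\frac{cK\sqrt m}{4^s\Lambda\,(2NB)^{1/s}} .$$

*In particular, if $B\le N^{O(1)}$ and $m/\ln N\to\infty$, then $K\sqrt m\le N^{1+o(1)}$.*

**Proof.** See Appendix C. ∎

The proof fixes most of the input bits at random. A neuron then contributes to a parity only if two things happen. First, its kink must pass near the remaining subcube. This is rare, and gives the factor $\sqrt m$. Second, a multiple of its weight vector must lie near a point of order two on a torus, determined by the support of the parity. A line segment cannot pass near many well-separated points of order two unless it is very long. This gives the factor $K$.

Part (b) allows far more skills than bits, so it does not follow from counting the information in the input.

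**Corollary 1 (Parameter scaling law for two layers).** *Let $N\to\infty$ with $n_s\ge N^2$. Suppose that all supports have order $m=m(N)\le N^2$, and that $4\sqrt m\le B\le N^{O(1)}$. The smallest loss of a 2-layer MLP with $N$ neurons of size at most $B$ is $O((N/\sqrt m)^{-\alpha})$. It is at least*

$$\Omega\big((N\ln^{5/2}N/\sqrt m)^{-\alpha}\big)$$

*for disjoint supports, and at least $(N^{1+o(1)}/\sqrt m)^{-\alpha}$ for $m$-separated supports with $m/\ln N\to\infty$.*

**Proof.** See Appendix C.4. ∎

## 4 Shared neurons

### 4.1 Logarithmic separation

The condition $m/\ln N\to\infty$ in Theorem 1 cannot be weakened to $m=\Omega(\ln N)$.

**Theorem 2 (A larger exponent with two layers).** *There is an infinite sequence of supports, with $|J_k|=O(\ln(k+1))$, such that the following holds for all large $N$. A 2-layer MLP with at most $N$ neurons, each of size at most $N^2$, exactly computes*

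- *the first $\lceil N^{1.65}\rceil$ skills, and has loss $O(N^{-1.65\alpha})$;*
- *at least $N^{1.65}$ skills whose supports are $(c\ln N)$-separated.*

**Proof.** See Appendix D.2. ∎

The construction splits each parity into many terms and assigns each term to its own group of neurons. The biases determine which term a group computes. Thus each skill uses many groups, and each group serves many skills.

### 4.2 Fixed order

At fixed order, sharing can reduce the prefactor. The cost per skill can even tend to zero as the order grows. Define the *energy* $E_k$ as the sum of the squared sizes of the neurons that are not identically zero on skill $k$.

**Theorem 3 (Less than one neuron per skill).** *Fix $m$. For all large $n_b$, a 2-layer MLP computes all $K=\binom{n_b}m$ parities of order $m$ exactly, with*

$$N\le25\,m^{3/2}2^{-m}K,\qquad E_k\le2^{7m+3}.$$

**Proof.** See Appendix D.3. ∎

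Any such saving requires energy.

**Proposition 1 (The price of sharing).** *Every 2-layer MLP satisfies, for any distinct supports,*

$$\sum_{k:E_k>0}\mathcal R_k^2/E_k\le\pi N .$$

*If it learns $K$ skills, each with $E_k\le E$, then $K\le8EN$. If all its neurons have size at most $B$, then $K\le8N^2B^2$.*

**Proof.** See Appendix C.1. ∎

Under the energy budget of Theorem 3, the optimal cost per skill is therefore $2^{-\Theta(m)}$ for large $m$.

## 5 Scaling laws

We now allow more layers and arbitrary weights. Let $\mathcal L^*(N,H)$ be the infimum of the loss over MLPs with at most $N$ neurons and at most $H$ hidden layers. Unrestricted depth corresponds to $H=N$.

### 5.1 Deeper networks pay for bits

Define

$$\Psi(r)=\inf_{|V|\le r}\ \sum_{k:\,J_k\not\subseteq V}\mathcal P_s(k).$$

This is the frequency of the skills left uncovered by the best choice of $r$ skill bits.

**Theorem 4 (Scaling law for deep networks).**

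*(a) For any supports and weights, the indicator vectors of the learned supports span a space over $\mathbb F_2$ of dimension at most $CN\min(H\ln N,N)$.*

*(b) Suppose that all supports have order at most $m$. There are constants $c_m,C_m>0$ such that, for $N\ge C_m$ and $2\le H\le N$,*

$$\frac1{16}\,\Psi\big(C_mN\min(H\ln N,N)\big)\ \le\ \mathcal L^*(N,H)\ \le\ \Psi\big(c_mNH\ln(2N/H)\big).$$

**Proof.** See Appendices E.1 and E.2. ∎

The two arguments of $\Psi$ agree up to constants when $H\le N^{1-\epsilon}$ for fixed $\epsilon>0$, and when $H=N$.

To read off the exponents, fix $m$ and let $n_s=\infty$. A set of $r$ bits can cover the first $\lfloor r/m\rfloor$ skills, and it covers at most $(r+1)^m$ skills. Hence

$$\Omega(r^{-m\alpha})\le\Psi(r)\le O(r^{-\alpha}).$$

Disjoint supports attain the upper end, since $r$ bits cover at most $r$ of them. The family of all $m$-subsets of $\mathbb N$, listed by largest element, attains the lower end, since its first $\binom rm$ members use only $r$ bits. Thus $2m\alpha$ is the largest exponent that any ReLU MLP can have at order $m$.

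### 5.2 Unrestricted order

**Proposition 2.** *An MLP with $N$ neurons learns at most $2^{CN}$ skills, whatever its depth and weights. An MLP with $H=2$ and $2n$ neurons computes all parities on $n$ bits.*

**Proof.** See Appendix E.3. ∎

**Table 1: The best attainable loss.** The first two rows use the assumptions of Corollary 1. The other rows have $n_s=\infty$, and families of subsets are listed by largest element.

| Hidden layers | Supports | Weights | Loss | Statement |
|---|---|---|---|---|
| $1$ | disjoint, order $m$ | polynomial | $(N/\sqrt m)^{-\alpha}$, up to logarithms | Cor. 1 |
| $1$ | order $m=\omega(\ln N)$, $m$-separated | polynomial | $(N/\sqrt m)^{-\alpha}$, up to $N^{o(1)}$ | Cor. 1 |
| $1$ | those of Theorem 2 | polynomial | $O(N^{-1.65\alpha})$ | Thm. 2 |
| $2\le H\le N^{1-\epsilon}$ | disjoint, fixed order | any | $\Theta((NH\ln N)^{-\alpha})$ | Thm. 4 |
| $2\le H\le N^{1-\epsilon}$ | all $m$-subsets, fixed $m$ | any | $\Theta((NH\ln N)^{-m\alpha})$ | Thm. 4 |
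| unrestricted | disjoint, fixed order | any | $\Theta(N^{-2\alpha})$ | Thm. 4 |
| unrestricted | all $m$-subsets, fixed $m$ | any | $\Theta(N^{-2m\alpha})$ | Thm. 4 |
| $H\ge2$ | all nonempty finite subsets | any | $e^{-\Theta(N)}$ | Prop. 2 |

### 5.3 Limitations

**Representation and training.** Our constructions set the weights directly. Those of Theorem 4 use up to $O(H\ln(2N/H))$ bits of precision. As in the MLP experiments of [4], $N$ counts neurons rather than individual weights.

**Remaining gaps.** Theorem 1 depends on the weight bound $B$. Without it, Theorem 4(a) still gives exponent $\alpha$ for two layers and disjoint supports of fixed order, but does not give the factor $\sqrt m$. We do not know the best exponent in Theorem 2. Our bounds also do not determine constants such as the value $N_c=4$ fitted in [4].

## 6 Discussion and conclusion

The private basis functions of the multilinear model describe a real constraint on 2-layer networks. With polynomially bounded weights and disjoint or well-separated supports, no training method can improve the parameter exponent $\alpha$.

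That exponent is not determined by the skill frequencies alone. Logarithmically close supports can share neurons, and deeper networks can reuse the same neurons to decode many skills. At the order $m=3$ used in [4], the same frequencies give optimal exponent $\alpha$, $2\alpha$, $3\alpha$ or $6\alpha$, depending on depth and overlap. Whether gradient descent finds any of these savings remains open.

## 7 Related works

Hutter [2] and Michaud et al. [3] derive scaling laws from power-law frequencies. Nam et al. [4] add solvable dynamics and prefactors. Both [3] and [4] assume a fixed capacity cost per skill. Hänni et al. [5] and Adler and Shavit [6] compute more Boolean functions than there are neurons, but rely on sparse inputs. Our skill bits are dense, and the network is told which skill is requested.

Correlation bounds for threshold circuits [7] give width lower bounds of order $\sqrt K$ divided by the weight scale. Proposition 1 is a bound of this type, and Theorem 1 goes past it to a nearly linear dependence on $K$. Random restrictions are a standard tool for a single target [8, 9, 10], and the random coloring in Lemma 1 follows Peres [11]. The torus norm and the subset-sum argument come from Littlewood–Offord theory [12, 13].

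Hambardzumyan et al. [14] study sums of ReLU gates through spiky rank. Tomar [15] proves an exponential lower bound on sums of ReLU gates for inner product modulo two. That bound allows arbitrary weights, but concerns exact computation by gates whose biases are affine in the support.

Theorem 2 is closest in spirit to the product constructions of Amano [16] for inner product and of Williams [17] for disjointness. It combines a two-bit identity with the independent set families of Kleitman and Spencer [18].

Section 5 adapts known methods, with the skill bits playing the role usually played by the weights. Pattern counting and bit extraction come from [19, 20], and the sawtooth map from [21]. Yarotsky [22] found a similar doubling of exponents for continuous functions. Proposition 2 is an average-case form of the communication argument of Vardi et al. [23].

## A Glossary

| Symbol | Meaning |
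|---|---|
| $N$, $H$ | Numbers of hidden neurons and hidden layers |
| $J_k$, $\chi_k$ | Support and target of skill $k$ |
| $K$ | Number of learned skills under consideration |
| $B$ | Bound on the neuron sizes |
| $\Lambda$ | $\ln(8N^2B^2)$ |
| $E_k$ | Energy used on skill $k$ |
| $\Psi(r)$ | Frequency left uncovered by the best $r$ bits |
| $\mathbf 1[\cdot]$, $\mathbf 1_J$ | Indicator of an event, indicator vector of a set |

## B Background

We use four standard facts.

**(F1) Littlewood–Offord inequality [24].** Give independent uniform signs to $z$ numbers of absolute value at least $a>0$. Their sum lies in any given open interval of length $2a$ with probability at most $2^{-z}\binom z{\lfloor z/2\rfloor}\le(z+1)^{-1/2}$.

**(F2) Tail bounds.** Let $X=\omega\cdot\xi$, where $\|\omega\|_2=1$ and $\xi$ is a uniform sign vector. Then $\Pr(X\ge t)\le e^{-t^2/2}$ for $t\ge0$ (Hoeffding), and $\Pr(|X|\ge1/2)\ge3/16$ (Paley–Zygmund). A binomial variable with mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$ (Chernoff).

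**(F3) Sign patterns.** For affine functions $\ell_1,\dots,\ell_n$ on $\mathbb R^d$, the vector $(\mathbf 1[\ell_i\ge0])_{i\le n}$ takes at most $(n+1)^d$ values.

**(F4) Greedy covering [25].** For $n\ge2m$, there is a family of at most $\big(1+\ln\binom{2m}m\big)\binom nm/\binom{2m}m$ subsets of $\{1,\dots,n\}$ of size $2m$ such that every $m$-subset lies in one of them.

## C Derivation of the additivity bound

### C.1 The price of sharing

**Proof of Proposition 1.** Neurons with $w_j=0$ do not contribute to $\mathcal R_k$, so we omit them. For each other neuron, let

$$u_j=\frac{w_j\cdot x-\mathbf E[w_j\cdot x]}{\|w_j\|_2},\qquad \rho_{jk}=\sup_b\big|\mathbf E[\chi_k\,\sigma(u_j+b)]\big| .$$

We have $\sigma(u_j+b)=\int_{-b}^\infty\mathbf 1[u_j>t]\,dt$. The $\chi_k$ are orthonormal and have mean zero. Minkowski's inequality, Bessel's inequality and (F2) give

$$\Big(\sum_k\rho_{jk}^2\Big)^{1/2}\le\int_{\mathbb R}\sqrt{\operatorname{Var}\mathbf 1[u_j>t]}\;dt\le\int_{\mathbb R}e^{-t^2}dt=\sqrt\pi .$$

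By Cauchy–Schwarz, $\mathcal R_k^2\le E_k\sum_j\rho_{jk}^2$. Dividing by $E_k$ and summing proves the first claim.

A learned skill has $\mathcal R_k\ge1-8^{-1/2}$, so $\mathcal R_k^2>\pi/8$. This gives $K\le8EN$. Finally, $E_k\le NB^2$. ∎

### C.2 Restriction and resonance

Assume the setting of Theorem 1, and relabel the $K$ skills as $1,\dots,K$. Put $\delta=1/(2NB)$. Then $\Lambda>2$ and $1/\delta\le e^\Lambda$, and Proposition 1 gives $K\le e^\Lambda$.

Change variables to $\xi_i=(-1)^{x_i}$ and rescale the neurons. Up to a constant depending on $k$, the output is a sum of at most $N$ terms

$$a_j\,\sigma(w_j\cdot\xi+b_{jk}),\qquad |a_j|\le B,\quad\|w_j\|_2=1 .$$

Color the bits independently and uniformly with $M$ colors, where $M$ is chosen later. Let $F$ be the first color class. Write $F_k=J_k\cap F$ and $\xi^{F_k}=\prod_{i\in F_k}\xi_i$. Let $w_{j,F}$ be the restriction of $w_j$ to $F$, and let $v_j=\|w_{j,F}\|_2\le1$.

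We say that neuron $j$ *resonates* with skill $k$ if

$$\sup_b\Big|\mathbf E\big[\xi^{F_k}\sigma(w_{j,F}\cdot\xi_F+b)\big]\Big|\ge\delta .$$

Resonance depends on $F$, but not on the biases or on the bits outside $F$. When $v_j>0$, define

$$Q_j(F)=\sup_b\Pr\big(|w_{j,F^c}\cdot\xi_{F^c}+b|\le2\sqrt\Lambda\,v_j\big),$$

and otherwise set $Q_j(F)=0$.

**Lemma 1.** $\mathbf E_F\,Q_j(F)\le C\sqrt{\Lambda/M}$.

**Proof.** Fix the coloring. Order the classes by the norms $\nu_1\ge\dots\ge\nu_M$ of $w_j$ on them, and let $X_1,\dots,X_M$ be the corresponding partial sums of $w_j\cdot\xi$. These are independent and symmetric.

Consider a class $t$ with $\nu_t>0$. Let $Z$ count the indices $i<t$ with $|X_i|\ge\nu_t/2$. By (F2), $Z$ dominates a binomial variable with parameters $t-1$ and $3/16$. Hence $\mathbf E(Z+1)^{-1}\le16/(3t)$.

Condition on all the $|X_i|$ and on the signs of the terms not counted by $Z$. By (F1), $\sum_{i\ne t}X_i$ lies in any open interval of length $\nu_t$ with probability at most $(Z+1)^{-1/2}$. The interval in the definition of $Q_j$ is covered by $4\sqrt\Lambda+1$ such intervals. By Jensen's inequality, the value of $Q_j$ on class $t$ is at most $C\sqrt{\Lambda/t}$.

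The colors are exchangeable, so averaging over $t\le M$ proves the lemma. ∎

**Lemma 2.** *Call $F$ good if every $|F_k|\ge2$ and every neuron resonates with at most $q$ skills. If $F$ is good with probability at least $1/2$, then*

$$K\le CNq\sqrt{\Lambda/M}.$$

**Proof.** Fix a good $F$, and set

$$\Gamma_{jk}=\mathbf E\big[\chi_k\,\sigma(w_j\cdot\xi+b_{jk})\mid\xi_{F^c}\big].$$

Constants contribute nothing to this conditional expectation, because $F_k\ne\emptyset$. So $\mathbf E[\chi_kf_k\mid\xi_{F^c}]=\sum_ja_j\Gamma_{jk}$. Jensen's inequality gives

$$\mathbf E\Big(\sum_ja_j\Gamma_{jk}-1\Big)^2\le2\mathcal L_k\le\frac18 .$$

The sum is therefore at least $1/2$ with probability at least $1/2$, and in that case some $|\Gamma_{jk}|\ge\delta$. It follows that

$$\frac K2\le\sum_{j,k}\Pr(|\Gamma_{jk}|\ge\delta).\tag{3}$$

Only resonant pairs contribute to (3), and for these $v_j>0$. Write the preactivation as $y+v_jX$, where $y=w_{j,F^c}\cdot\xi_{F^c}+b_{jk}$ and $X$ is as in (F2).

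Suppose that $|y|>2\sqrt\Lambda\,v_j$. Then $\sigma(y+v_jX)$ differs from an affine function of $\xi_F$ by at most $(|X|-2\sqrt\Lambda)_+$. Affine functions are orthogonal to $\xi^{F_k}$, since $|F_k|\ge2$. Thus

$$|\Gamma_{jk}|\le2\int_{2\sqrt\Lambda}^\infty e^{-t^2/2}dt\le e^{-2\Lambda}<\delta .$$

Each resonant pair therefore contributes at most $Q_j(F)$ to (3). So $K/2\le q\sum_jQ_j(F)$ for every good $F$. Take expectations and apply Lemma 1. ∎

### C.3 Counting resonances

Fix $F$ and a neuron with $v_j>0$, and put $\omega=w_{j,F}/v_j$. For $\theta\in\mathbb R^F$, let $\|\theta\|_{\mathbb T}$ be the Euclidean distance from $\theta$ to $\pi\mathbb Z^F$. It satisfies the triangle inequality, and

$$\|t\omega\|_{\mathbb T}\le|t|,\qquad \big\|\tfrac\pi2\mathbf 1_J\pm\tfrac\pi2\mathbf 1_{J'}\big\|_{\mathbb T}=\tfrac\pi2\sqrt{|J\triangle J'|}.$$

**Lemma 3.** *If $|F_k|\ge2$ and the neuron resonates with skill $k$, then some $t_k\in[0,1/\delta]$ satisfies*

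$$\big\|t_k\omega-\tfrac\pi2\mathbf 1_{F_k}\big\|_{\mathbb T}\le2\sqrt\Lambda .$$

**Proof.** Let $X=\omega\cdot\xi_F$ and

$$\Phi(t)=\big|\mathbf E[\xi^{F_k}e^{\mathrm itX}]\big|=\prod_{i\in F_k}|\sin t\omega_i|\prod_{i\in F\setminus F_k}|\cos t\omega_i| .$$

Then $\Phi(t)\le\min(1,t^2)$. We use the identity

$$\sigma(y)=\frac y2+\frac1\pi\int_0^\infty\frac{1-\cos ty}{t^2}\,dt .$$

Apply it to $y=X+b/v_j$. The constant and linear terms are orthogonal to $\xi^{F_k}$, and $v_j\le1$. Resonance therefore implies

$$\pi\delta\le\int_0^\infty\frac{\Phi(t)}{t^2}\,dt\le\delta+\frac1\delta\max_{\delta\le t\le1/\delta}\Phi(t)+\delta .$$

So $\Phi(t_k)\ge\delta^2\ge e^{-2\Lambda}$ for some $t_k\in[\delta,1/\delta]$. Since $|\cos\theta|\le e^{-\theta^2/2}$ for $|\theta|\le\pi/2$, we also have

$$\Phi(t)\le\exp\Big(-\tfrac12\big\|t\omega-\tfrac\pi2\mathbf 1_{F_k}\big\|_{\mathbb T}^2\Big).$$

Comparing the two bounds proves the lemma. ∎

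**Lemma 4.**

*(a) If the $F_k$ are disjoint and each has at least $20\Lambda^2$ elements, then each neuron resonates with at most $4\Lambda$ skills.*

*(b) If the $F_k$ are $(2\cdot16^s\Lambda)$-separated, then each neuron resonates with at most $2\delta^{-1/s}$ skills.*

**Proof.** A neuron with $v_j=0$ resonates with no skill, so assume $v_j>0$.

(a) Suppose that it resonates with $q=\lceil4\Lambda\rceil\le5\Lambda$ skills. The $2^q$ subset sums of their numbers $t_k$ lie in $[0,q/\delta]$. Since $2^q>qe^\Lambda+1$, two of these sums differ by at most 1. Their difference gives a nonempty set $I$ of at most $q$ skills, and signs, with $|\sum_{k\in I}\pm t_k|\le1$. By disjointness and Lemma 3,

$$\frac\pi2\sqrt{20\Lambda^2|I|}\le\Big\|\sum_{k\in I}\pm\tfrac\pi2\mathbf 1_{F_k}\Big\|_{\mathbb T}\le1+2|I|\sqrt\Lambda\le3|I|\sqrt\Lambda .$$

Hence $|I|\ge5\pi^2\Lambda/9>5\Lambda$, a contradiction.

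(b) Suppose that it resonates with $q$ skills. For $0\le i\le s$, put $r_i=2\cdot4^i\sqrt\Lambda$ and

$$\Omega_i=\{t\in\mathbb R:\ |t|\le4^i/\delta,\ \|t\omega\|_{\mathbb T}\le r_i\}.$$

For $i<s$, the $q$ translates $t_k+\Omega_i$ are disjoint. Indeed, a common point of two translates would give

$$\frac\pi2\sqrt{|F_k\triangle F_{k'}|}\le4\sqrt\Lambda+2r_i\le r_s .$$

This would mean $|F_k\triangle F_{k'}|\le(16/\pi^2)16^s\Lambda$, contrary to separation.

The map $t\mapsto2t$ sends each translate into $\Omega_{i+1}$. To see this, note that $\pi\mathbf 1_{F_k}\in\pi\mathbb Z^F$, so for $t\in\Omega_i$,

$$\|2(t_k+t)\omega\|_{\mathbb T}\le4\sqrt\Lambda+2r_i\le r_{i+1},\qquad |2(t_k+t)|\le4^{i+1}/\delta .$$

Doubling is injective on $\mathbb R$ and doubles Lebesgue measure. Therefore $|\Omega_{i+1}|\ge2q\,|\Omega_i|$.

Since $\Omega_0\supseteq[-1,1]$ and $|\Omega_s|\le2\cdot4^s/\delta$, we obtain $(2q)^s\le4^s/\delta$. ∎

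### C.4 Proofs of Theorem 1 and Corollary 1

**Proof of Theorem 1(a).** First suppose that $m\ge40\Lambda^2$, and take $M=\lfloor m/(40\Lambda^2)\rfloor$. By (F2), every $|F_k|\ge20\Lambda^2$, except with probability at most $Ke^{-5\Lambda^2}<1/2$. Lemmas 2 and 4(a) give

$$K\le CN\Lambda\sqrt{\Lambda^3/m}.$$

If $m<40\Lambda^2$, then $\sqrt m/\Lambda^{5/2}\le7/\ln N$. Disjoint supports are linearly independent, so Theorem 4(a) gives $K\le CN\ln N$, which suffices. That theorem is proved independently in Appendix E.1. ∎

**Proof of Theorem 1(b).** Put $\ell=2\cdot16^s\Lambda$ and $M=\lfloor m/(2\ell)\rfloor\ge1$. There are at most $K^2$ sets of the form $J_k$ or $J_k\triangle J_{k'}$ with $k\ne k'$. By (F2), each meets $F$ in at least $\ell$ bits, except with total probability at most $K^2e^{-\ell/4}\le e^{-6\Lambda}$. Lemmas 2 and 4(b) give

$$K\le CN\delta^{-1/s}\sqrt{\Lambda\ell/m},$$

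which is the stated bound.

For the last assertion, $\Lambda=O(\ln N)$. Let $s\to\infty$ slowly enough that $s=o(\ln N)$ and $4\cdot16^s\Lambda\le m$. ∎

**Proof of Corollary 1.** The lower bounds follow from Theorem 1 and (2).

For the upper bound, fix $0<\epsilon\le1$ and let $z=\sum_{i\in J_k}x_i$. Take the piecewise linear interpolant that equals $(-1)^z$ at the integers with $|z-m/2|\le\sqrt{m\ln(2/\epsilon)}$, and zero at all other integers. By (F2), its skill loss is at most $\epsilon$. It uses $O(\sqrt{m\ln(2/\epsilon)})$ neurons of size at most $4\sqrt m$. Sufficiently negative biases switch these neurons off on all other skills.

Do this for each $k\le K$, with $\epsilon=(k/K)^{\alpha+1}$. Since $\sum_{k\le K}\ln(K/k)\le K$, the total width is $O_\alpha(K\sqrt m)$. The loss is at most

$$\sum_{k\le K}K^{-(\alpha+1)}+\sum_{k>K}k^{-(\alpha+1)}=O(K^{-\alpha}).$$

Take $K$ to be the integer part of a small multiple of $N/\sqrt m$. If this is zero, the zero network suffices. ∎

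## D Construction of shared neurons

### D.1 Equality tests

For an integer $z$ and $0\le t\le1$,

$$\sigma(z+t)+\sigma(z-t)-\sigma(z)-\sigma(z)=t\,\mathbf 1[z=0].$$

A *test* consists of four neurons that share an integer-valued affine form $u(x)$ and have output weights $A,A,-A,-A$. By choosing their biases, each skill can make the test output $\gamma\,\mathbf 1[u(x)=b]$ for any integer $b$ and any $|\gamma|\le A$. For negative $\gamma$, exchange the roles of the two pairs of neurons. A skill can also switch all four neurons off.

### D.2 Logarithmic separation

**Lemma 5.** *Divide $2r$ bits into $r$ pairs, and let $1\le t\le r$. A 2-layer MLP with at most $16r\,2^t(3/2)^r$ neurons, each of size at most $2^{t+1}3^r$, exactly computes every parity on these bits whose support meets at most $t$ pairs.*

**Proof.** *One pair.* For a pair of bits $(y,z)$, let $\ell^+=y+z$ and $\ell^-=y-z+1$. Both take values in $\{0,1,2\}$, and

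$$\begin{aligned}
1&=\mathbf 1[\ell^+=1]+\mathbf 1[\ell^-=1], &\qquad y&=\mathbf 1[\ell^+=2]+\mathbf 1[\ell^-=2],\\
y\oplus z&=\mathbf 1[\ell^+=1], & z&=\mathbf 1[\ell^+=2]+\mathbf 1[\ell^-=0].
\end{aligned}\tag{4}$$

*One group.* For $U\subseteq\{1,\dots,r\}$, the group $U$ has $2^{|U|}$ tests, each with $A=2^t$. There is one test for each of the forms

$$\sum_{i\in U}3^i\ell_i^{\varepsilon_i},\qquad\varepsilon\in\{+,-\}^U .$$

The value of such a form determines each of its digits $\ell_i^{\varepsilon_i}$.

Consider a product $\prod_{i\in U}\psi_i$ with $\psi_i\in\{1,y_i,z_i,y_i\oplus z_i\}$. Expanding it by (4) gives at most one equality indicator for each $\varepsilon$. Hence the group can output any such product, with any coefficient of absolute value at most $2^t$.

*Choosing the groups.* Draw $2^{t+1}r$ sets $U$ independently and uniformly. We require that, whenever $T\subseteq P\subseteq\{1,\dots,r\}$ and $|P|\le t$, some chosen set satisfies $U\cap P=T$. There are at most $3^r$ pairs $(T,P)$, so this fails with probability at most $3^re^{-2r}<1/2$.

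The expected number of tests is $2^{t+1}r(3/2)^r$. By Markov's inequality, some choice meets the requirement with at most twice as many tests. This gives the stated width. Each weight vector has norm at most $2\cdot3^r$, which gives the stated size.

*Computing a skill.* Let $P$ be the set of pairs that meet its support. On pair $i\in P$, its parity is $1-2\psi_i$ for some $\psi_i\in\{y_i,z_i,y_i\oplus z_i\}$. Therefore

$$\chi_k=\sum_{T\subseteq P}(-2)^{|T|}\prod_{i\in T}\psi_i .$$

Assign term $T$ to a group with $U\cap P=T$, using the factor 1 on the pairs in $U\setminus P$. Different terms receive different groups, since $U$ determines $T$. Switch off the remaining groups. ∎

**Proof of Theorem 2.** Let $\mathcal F_j$ consist of the nonempty supports that lie in the first $2j$ pairs and meet at most $j$ of them. These families are nested. List their union in order of first appearance. We have

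$$|\mathcal F_j|\ge\binom{2j}j3^j\ge\frac{12^j}{2j+1}.$$

Members of $\mathcal F_j$ have order at most $2j$, so $|J_k|=O(\ln(k+1))$.

Lemma 5 computes $\mathcal F_j$ with at most $N_j=32j(9/2)^j$ neurons, each of size at most $2\cdot18^j\le N_j^2$. Given $N$, take the largest $j$ with $N_j\le N$. Then

$$|\mathcal F_j|\ge N^{\ln12/\ln4.5-o(1)},\qquad \frac{\ln12}{\ln4.5}>1.652 .$$

Outputting zero on all other skills proves the first claim.

For the second claim, choose members of $\mathcal F_j\cup\{\emptyset\}$ greedily, starting with $\emptyset$. After each choice, delete all sets within Hamming distance $4\gamma j$ of it, where $0<\gamma<1/2$. Each step deletes at most $2^{4jh_2(\gamma)}$ sets, where $h_2$ is the binary entropy. For a small enough constant $\gamma$ and large $N$, at least $N^{1.65}$ nonempty sets are chosen. They are $4\gamma j$-separated, and $j=\Theta(\ln N)$. ∎

### D.3 Fixed order

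**Proof of Theorem 3.** Expand

$$\chi_k=\sum_{T\subseteq J_k}(-2)^{|T|}\prod_{i\in T}x_i .$$

All tests have $A=2^m$. For each set $T$ of fewer than $m$ bits, include one test on $\sum_{i\in T}x_i$. These $O_m(n_b^{m-1})$ tests supply all terms with $T\ne J_k$.

For the remaining term, take the covering in (F4). Give each of its sets $2^m$ tests on the integer whose binary digits are the $2m$ bits of that set. On a set containing $J_k$, the monomial $\prod_{i\in J_k}x_i$ is a sum of $2^m$ point indicators, so these tests compute it.

Since $\binom{2m}m\ge4^m/(2\sqrt m)$ and $1+\ln\binom{2m}m\le3m$, the width is at most

$$24\,m^{3/2}2^{-m}K+O_m(n_b^{m-1}).$$

Each skill uses at most $2^{m+3}$ neurons, each of size at most $8^m$. Hence $E_k\le2^{7m+3}$. ∎

## E Derivation of the scaling laws for deep networks

### E.1 Lower bound

**Proof of Theorem 4(a).** Take $r$ learned skills with linearly independent supports. Their targets are independent uniform signs. The sign of $f_k$, with $\operatorname{sign}0=1$, differs from $\chi_k$ with probability at most $2\mathcal L_k\le1/8$.

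Let $\Pi$ be the number of values taken by the vector of these $r$ predicted signs. Subadditivity of entropy and Fano's inequality give $r\le\log_2\Pi+r\,h_2(1/8)$. Hence

$$r\le3\log_2\Pi .\tag{5}$$

The network depends on $x$ only through $u=Wx$, where $W$ holds the first-layer weights on the skill bits. The vector $u$ has dimension at most $N$. We bound $\Pi$ in two ways, letting $u$ range over all real vectors.

First, fix a skill and one of the $2^N$ on/off patterns of the neurons. Replacing each ReLU by the identity or by zero makes all preactivations and the output affine in $u$. The signs of all these functions determine the true pattern, neuron by neuron, and then the output sign. By (F3),

$$\Pi\le\big(r(N+1)2^N+1\big)^N .$$

With (5) and $\log_2r\le2\sqrt r$, this gives $r\le CN^2+6N\sqrt r$. Thus $r=O(N^2)$.

Second, proceed layer by layer. On a set of $u$ where the patterns of all earlier layers are fixed for all $r$ skills, the next layer has at most $rN$ affine preactivations. Applying (F3) to each hidden layer and to the output gives

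$$\Pi\le(rN+1)^{N(H+1)} .$$

Since $r=O(N^2)$, inequality (5) now gives $r=O(NH\ln N)$. ∎

**Lower bound in Theorem 4(b).** Choose a basis from among the learned supports, and let $V$ be its union. Every learned support lies in $V$, and $|V|\le CmN\min(H\ln N,N)$. Every skill with $J_k\not\subseteq V$ therefore has $\mathcal L_k>1/16$. ∎

### E.2 Upper bound

Let $V$ be any set of at most $c_mNH\ln(2N/H)$ bits. We construct a network that computes every skill with $J_k\subseteq V$ exactly and outputs 1 on the others. The others then have $\mathcal L_k=1$, which proves the upper bound in Theorem 4(b).

**Selecting words.** Pack $V$ into $P$ words $u_1,\dots,u_P\in\{0,\dots,2^\beta-1\}$ of $\beta$ bits each. Each word is a linear function of $x$.

The network has $m$ *slots*, one for each bit of a support. In the first layer, each slot has $P$ neurons $\sigma(u_j+b)$. The skill sets $b=0$ for the word containing the required bit, and $b=-2^\beta$ for the others. The sum of these neurons is the selected word. Unused slots, including all slots of uncovered skills, select the value zero and bit position zero.

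It remains to decode the bits with $P\beta=\Omega_m(NH\ln(2N/H))$.

**The case $2\le H<8$.** Take

$$P=\Big\lfloor\frac{N/2-1}m\Big\rfloor,\qquad \beta=\Big\lfloor\frac{\log_2(N/2)}{2m}\Big\rfloor .$$

One more first-layer neuron outputs an integer in $[0,\beta^m)$ that encodes the $m$ required bit positions. A linear combination of the first layer now encodes these positions and the selected words in a single integer

$$0\le Z<(\beta2^\beta)^m\le N/2 .$$

The target is a function of $Z$. Piecewise linear interpolation computes it with at most $N/2$ neurons in the second hidden layer. Here $P\beta=\Omega_m(N\ln N)$.

**The case $8\le H\le N/(16m)$.** Take

$$h=\lfloor H/2\rfloor,\qquad d=\Big\lfloor\log_2\frac N{8mh}\Big\rfloor,\qquad \beta=hd,\qquad P=\Big\lfloor\frac N{2m}\Big\rfloor .$$

Then $d\ge2$ and $P\beta=\Omega_m(NH\ln(2N/H))$. Suppose that a slot has selected the word $u$ and requires its bit $t\in\{0,\dots,\beta-1\}$. Add $\beta$ first-layer neurons that output $e_i=\mathbf 1[i=t]$. The second layer uses $\beta$ neurons to compute

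$$y=\sum_{i=0}^{\beta-1}\sigma\Big(\frac{u+1/2}{2^i}+\frac12-2^\beta(1-e_i)\Big)=\frac{u+1/2}{2^t}+\frac12\in[0,2^\beta].$$

Let $\tau(y)$ be the distance from $y$ to the nearest even integer. The fractional part of $(u+1/2)/2^t$ lies in $[2^{-\beta},1-2^{-\beta}]$. Hence $\tau(y)\le\frac12-2^{-\beta}$ if bit $t$ is 1, and $\tau(y)\ge\frac12+2^{-\beta}$ if it is 0.

On $[0,1]$, the map $z\mapsto\tau(2^dz)$ takes one layer of $2^d$ neurons. Also $\tau(2^d\tau(z))=\tau(2^dz)$ for every real $z$. Thus $h$ such layers send $y/2^\beta$ to $\tau(y)$. Two more neurons give the required bit as

$$\sigma\big(2^\beta(\tfrac12-\tau(y))\big)-\sigma\big(2^\beta(\tfrac12-\tau(y))-1\big).$$

A last layer of $m$ neurons computes the parity from the sum of the $m$ bits. There are $h+4\le H$ hidden layers. Since $\beta\le h2^d\le N/(8m)$, the number of neurons is at most

$$m(P+2\beta+h2^d+2)+m\le\tfrac78N+3m\le N$$

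for $N\ge24m$.

**The case $H>N/(16m)$.** Use only $\lfloor N/(16m)\rfloor$ hidden layers. This gives $P\beta=\Omega_m(N^2)$, which suffices because $H\ln(2N/H)\le N$. ∎

### E.3 Unrestricted order

**Proof of Proposition 2.** For the construction, the first layer computes $\sigma(x_i-\mathbf 1[i\notin J_k])$ for $i\le n$. The second layer interpolates the parity of their sum with $n$ neurons.

For the bound, suppose that $K$ skills are learned. Draw $k$ uniformly from them and draw $x$ independently. Then

$$\mathbf E[\chi_k(x)\operatorname{sign}f_k(x)]\ge3/4 .$$

Attach an independent uniform real number to each of $k$ and $x$, so that any set on either side can be split exactly in half.

The sign of the output is determined by $N+1$ successive comparisons, one for each neuron and one for the output. Given the earlier outcomes, each comparison has the form $\phi(k)\ge\psi(x)$.

On the current rectangle of inputs, split each side in half at a median of $\phi$ or $\psi$. If the median of $\phi$ is at least that of $\psi$, the comparison holds throughout the quadrant with high $\phi$ and low $\psi$. Otherwise it fails throughout the opposite quadrant. Move to the next comparison on the quadrant so identified, and repeat the current comparison on the other three.

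Each split advances with probability $1/4$, so the expected total number of splits is $4(N+1)$. Stop after $32(N+1)$ splits. By Markov's inequality, the unfinished inputs have measure at most $1/8$. The remaining inputs form at most $4^{32(N+1)}$ rectangles, on each of which the output sign is constant.

By Cauchy–Schwarz and Bessel's inequality, the integral of $\chi_k(x)$ over any rectangle has absolute value at most $K^{-1/2}$. Therefore

$$\frac34\le\frac18+4^{32(N+1)}K^{-1/2},$$

which gives $K\le2^{CN}$. ∎
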